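# Cut Clustering Bounds by Two Edge Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flake, Tarjan and Tsioutsiouliklis join every node of an undirected graph with non-negative weights to an artificial sink by an edge of weight $\alpha$. They prove that the source side $S$ of a minimum cut has expansion at least $\alpha$, and that the edges from $S$ to the other nodes weigh at most $\alpha|V-S|$. In this paper, we derive both bounds directly from the definition of a minimum cut. Each says that one particular exchange of edges cannot make the cut lighter. The proof uses no cut trees, flows or earlier lemmas, and it never computes the value of the minimum cut. It also covers non-negative node weights, and directed graphs and hypergraphs when the source is on the tail side of the cuts being measured.

## 1 Introduction

A good cluster should be expensive to split and cheap to detach from the rest of the graph. The cut clustering method of Flake, Tarjan and Tsioutsiouliklis [3] controls both costs with a single parameter $\alpha$. That guarantee is the main theorem of their paper. Its proof passes through the minimum cut trees of Gomory and Hu [4] and four lemmas.

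In this paper, we give a proof that consists of two exchanges. A group of nodes can be cut off from the sink, at a price of $\alpha$ per node, or from the part of the cluster that holds the source, at the price of the edges in between. For a group inside the cluster, the minimum cut pays the first price and could have paid the second. For the complement of the cluster, it pays the second and could have paid the first. These two comparisons are the two halves of the theorem.

Section 2 fixes notation. Section 3 reviews earlier arguments, proves the theorem, and compares the proofs. Section 4 applies the same exchanges to more general networks, and Section 5 concludes.

## 2 Basic Definitions and Notation

### 2.1 Cuts and Communities

Let $G(V,E)$ be a finite undirected graph with non-negative edge weights. For disjoint $A,B\subseteq V$, let $c(A,B)$ be the total weight of the edges between $A$ and $B$.

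Given $\alpha\ge 0$, the *expanded graph* $G_\alpha$ has one more node $t$, joined to each node of $V$ by a *sink edge* of weight $\alpha$. The sink edges of a set $X\subseteq V$ therefore weigh $\alpha|X|$ in total.

Fix a source $s\in V$. For any $X$ with $s\in X\subseteq V$, the *cut of $X$* is the set of edges of $G_\alpha$ that leave $X$. A *minimum cut* is a lightest such set. The *community* of $s$ is the smallest $X$ whose cut is minimum.

### 2.2 Expansion and Conductance

Following [7] and [3], the *expansion* of a cluster $S$ is the least value of $c(P,Q)/\min(|P|,|Q|)$ over all partitions of $S$ into non-empty sets $P$ and $Q$. The *conductance* is defined in the same way, with $|P|$ and $|Q|$ replaced by the sums of the weighted degrees, in $G$, of their nodes.

## 3 The Cut Clustering Bounds

### 3.1 Background and Related Work

Flake, Lawrence and Giles [2] used minimum cuts to identify Web communities. The theorem below is Theorem 3.3 of [3], whose proof has four steps:

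1. Lemma 3.4 finds a minimum cut tree that displays the community.
2. Lemma 3.5 proves a triangle-type inequality for the cuts of such a tree.
3. Lemma 3.6 specializes that inequality to obtain the expansion bound.
4. Lemma 3.7 compares the community with the cut around $t$ to obtain the other bound.

Görke, Hartmann and Wagner [5] maintain these clusterings under changes to the graph. Doll, Hartmann and Wagner [1] allow arbitrary minimum cuts in place of those with the smallest source side.

The closest work is that of Hamann, Hartmann and Wagner [6], who describe the clustering algorithm without cut trees. Their Lemma 1 shows, by moving a subset across the cut, that every non-empty part of a community that avoids the source is more strongly attached to the rest of the community than to the outside. Applied in $G_\alpha$, this can replace the first two steps above.

Thus it is not new that trees can be avoided. The two competing cuts we use also come from [3] and [6], and exchange arguments are standard in combinatorial optimization. Our contribution is to choose the exchanged edges so that their weights are exactly the two sides of each bound, leaving no intermediate inequality to prove.

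### 3.2 Main Theorem

**Theorem 3.1** (Flake, Tarjan and Tsioutsiouliklis) *Let $G$ be undirected with non-negative weights, and let $\alpha\ge0$. Let $S$ be the community of $s$ in $G_\alpha$, or any other set with $s\in S\subseteq V$ whose cut is minimum. Then, for every partition of $S$ into non-empty sets $P$ and $Q$,*

$$\frac{c(S,V-S)}{|V-S|}\;\le\;\alpha\;\le\;\frac{c(P,Q)}{\min(|P|,|Q|)}. \tag{1}$$

The left inequality is to be read as $c(S,V-S)\le\alpha|V-S|$, which also makes sense for $S=V$. It does not involve $P$ and $Q$, and holds for $|S|=1$ as well.

**Proof.** Let $F$ be the cut of $S$. It consists of the sink edges of $S$ and the edges between $S$ and $V-S$. If we exchange some edges of $F$ for others and the result still contains a cut, then the edges put in weigh at least as much as those taken out, since $F$ is minimum and weights are non-negative.

*Right inequality.* Name the parts so that $s\in P$. Exchange the sink edges of $Q$ for the edges between $P$ and $Q$. The result contains the cut of $P$: an edge leaving $P$ either enters $Q$, and was put in, or leaves $S$, and was kept. Hence $c(P,Q)\ge\alpha|Q|\ge\alpha\min(|P|,|Q|)$.

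*Left inequality.* Starting again from $F$, exchange the edges between $S$ and $V-S$ for the sink edges of $V-S$. The result is the set of all sink edges, which is the cut of $V$. Hence $\alpha|V-S|\ge c(S,V-S)$. ■

The theorem applies to every cluster returned by the algorithm of [3], however ties are broken. Such a cluster is a component left by deleting $t$ from a minimum cut tree of $G_\alpha$. By the definition of that tree, its cut is a minimum cut between $t$ and the tree neighbor of $t$ in the component, and we take that neighbor as $s$.

### 3.3 Comparison with Earlier Proofs

Relative to [3], the proof removes the Gomory–Hu theorem, the choice of a tree displaying $S$, the auxiliary terminals on the tree path from $s$ to $t$, and the triangle-type inequality.

The shortest argument we can assemble from the earlier literature is a stricter benchmark. It combines Lemma 1 of [6] with the calculation in Lemma 3.7 of [3]. With the lemma's proof written out and $R=V-S$, it expands the values of the competing cuts as

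$$c(P,R)+c(Q,R)+\alpha|P|+\alpha|Q|\;\le\;c(P,R)+c(P,Q)+\alpha|P|,$$

$$c(S,R)+\alpha|S|\;\le\;\alpha|S|+\alpha|R|.$$

It then cancels the common terms, reaches the intermediate inequality $c(Q,R)+\alpha|Q|\le c(P,Q)$, and discards $c(Q,R)$.

The exchange proof has none of these expansions, cancellations or intermediate inequalities. It never evaluates $c(P,R)$, $c(Q,R)$ or $\alpha|S|$. Its only non-immediate check is that an edge leaving $P$ enters $Q$ or leaves $S$. The saving is naturally smaller than the saving over [3], since both arguments compare the same cuts.

## 4 Node Weights, Directed Graphs and Hypergraphs

The proof does not require an edge to have two ends or to be undirected. Let each edge of $G$ have a non-negative weight, a set of *tails* and a set of *heads*. In an undirected graph or hypergraph, every node of an edge is both a tail and a head.

An edge *leaves* $X$ if it has a tail in $X$ and a head outside $X$. Let $c(A,B)$ be the total weight of the edges of $G$ with a tail in $A$ and a head in $B$. Give each node $v$ a weight $\pi(v)\ge0$ and a sink edge from $v$ to $t$ of weight $\alpha\pi(v)$, where $\alpha\ge 0$. Write $\pi(X)=\sum_{v\in X}\pi(v)$, and define cuts as before.

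**Theorem 4.1** *In this setting, suppose that $s\in S\subseteq V$ and the cut of $S$ is minimum. Then, for every partition of $S$ into $P$ and $Q$ with $s\in P$,*

$$c(S,V-S)\le\alpha\,\pi(V-S)\qquad\text{and}\qquad\alpha\,\pi(Q)\le c(P,Q). \tag{2}$$

**Proof.** In the cut of $S$, exchange the sink edges of $Q$ for the edges with a tail in $P$ and a head in $Q$. An edge leaving $P$ has a head in $Q$, and was put in, or has a head outside $S$, and was kept. So the result contains the cut of $P$. Its weight exceeds the minimum by at most $c(P,Q)-\alpha\pi(Q)$, which is therefore non-negative.

Exchanging instead the edges of $G$ that leave $S$ for the sink edges of $V-S$ produces the cut of $V$. This gives the other bound. ■

For an undirected graph with positive weighted degrees, taking $\pi(v)$ to be the weighted degree of $v$ shows that $S$ has conductance at least $\alpha$. Sink capacities proportional to degree are an established device in flow-based clustering; see Saranurak and Wang [8] and the references there. For a directed graph, (2) bounds the weight going from the part containing $s$ to the other part, and makes no claim about the reverse direction.

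## 5 Conclusions

We have shown that each of the two bounds of [3] is a single edge exchange in a minimum cut. The argument proves their theorem in full, for every minimum cut and without assuming that $G$ is connected. It concerns the quality of one cluster at a time. How the clusters fit together into a partition or a hierarchy is a separate question, treated in [3] and [6].
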